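\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nk}{n_{\rm kt}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Consistency for the\\[3pt] Group Network Hawkes Process}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This work gives a short proof of the main consistency theorem of Fang, Xu, Xu, Zhu and Guan for the group network Hawkes process, in which the number of latent groups may be over-specified. The log-likelihood of each node is approximated by keeping $r$ generations of events and $r$ binary digits of each parameter. One geometric series in $r$ then controls both the serial dependence and the supremum over the parameter space. Apart from the branching construction of the process, the argument uses only the fourth moment of a Poisson variable and a bound for sums with random signs. It gives faster rates than the original theorem, and does not use that theorem's conditions on group proportions, maximum degree, or smoothness of the expected log-likelihood. Consistent selection of the number of groups follows from the same inequality.
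\end{abstract}

\section{INTRODUCTION}

Event times recorded at the nodes of a network are often modeled by a multivariate Hawkes process \citep{hawkes}. To allow for heterogeneous nodes with few parameters, \citet{fang} introduced the group network Hawkes process (GNHP), whose parameters depend on the nodes only through unobserved group labels. Their central result, Theorem~2 of that paper, states that maximum likelihood consistently estimates the groups, the background intensities and the triggering parameters whenever the fitted number of groups $G$ is at least the true number $G_0$. The network size, the degrees, the spline dimension and the range of the triggering function may all diverge.

The main difficulty is to show that the log-likelihood of a node is uniformly close to its mean. Its terms are unbounded and serially dependent, and its parameter has growing dimension. The usual route in the Hawkes literature first establishes a concentration inequality, by means of exponential tail bounds and a coupling, and then makes it uniform in the parameter.

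In this work, we replace these stages by a single approximation. At level $r$, we delete all events beyond generation $r$ and round the parameter to precision $2^{-r}$. After this, blocks of time that are $r+2$ steps apart are exactly independent, and only finitely many parameter values remain. The error decays geometrically in $r$, while the cost of the dependence and of the maximum grows only linearly. Summing over $r$ gives the uniform bound. Because the bound holds in expectation, it can be averaged over the nodes without a union bound, and the theorem follows by a short deterministic argument.

Section~2 describes the model and the related literature, and Section~3 defines the estimator. Section~4 states the results, with the theorem of \citet{fang} appearing as Corollary~\ref{cor}. Section~5 discusses their scope. The Appendix contains complete proofs.

\section{GROUP NETWORK HAWKES PROCESS}

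\noindent{\bf Notations.} For vectors, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For a function on $[0,T]$, $\|h\|_T^2=T^{-1}\int_0^Th(t)^2dt$, and $\|h\|_\infty$ is the supremum norm. For a matrix, $\|H\|_1=\sum_{i,j}|h_{ij}|$. For a random variable, $\|X\|_{L^s}=(\E|X|^s)^{1/s}$. Let $[G]=\{1,\dots,G\}$. We write $u\lesssim v$ if $u\le Cv$, where $C$ depends only on the constants $c_B,R,J,\omega,C_0,C_1,c_0$ introduced below. In particular, $C$ does not depend on $m,T,b,\nk,\tau_m,G$ or the network.

\subsection{The Model with Latent Groups}

A fixed directed network on $[m]$, without loops, is observed. Node $i$ follows the set of nodes $\mN_i$, of size $d_i$, and $\bar d=m^{-1}\sum_id_i$. An average over an empty $\mN_i$ is zero. Node $i$ has an unknown label $g_i^0\in[G_0]$, and its events form a counting measure $N_i$. The process $N=(N_1,\dots,N_m)$ starts empty at time $0$, is observed until time $T$, and has conditional intensities
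\[
\mu^0_{g_i^0}(t)+\sum_{j=1}^m\int_{s<t}h_{ij}(t-s)\,dN_j(s),\qquad i\in[m].
\]
Here
\[
h_{ii}=\beta^0_{g_i^0}f_b(\cdot\,;\eta^0_{g_i^0}),\qquad
h_{ij}=d_i^{-1}\phi^0_{g_i^0g_j^0}f_b(\cdot\,;\gamma^0_{g_i^0})\quad(j\in\mN_i),
\]
and $h_{ij}=0$ otherwise. The triggering function $f_b(\cdot\,;\gamma)$ is a probability density that vanishes outside $[0,b]$ and satisfies, for all admissible parameter values,
\begin{equation}\label{kernel}
f_b(t;\gamma)\le R,\qquad |f_b(t;\gamma)-f_b(t;\gamma')|\le R|\gamma-\gamma'|.
\end{equation}

\citet{fang} express kernel regularity by bounding the $\gamma$-derivatives of orders one to three. We read their condition as uniform in $(\gamma,b)$ and as covering $f_b$ itself; orders two and three are not needed. Some bound on the size of $f_b$ is implicit in their setting, since otherwise the expected log-likelihood can be infinite. Their truncated exponential kernel has $f_b\le\gamma+1/b$ and $|\partial f_b/\partial\gamma|\le2$.

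By \eqref{kernel}, $b\ge1/R$. Replacing $b$ by $\max\{b,2\}$ therefore changes it by at most a constant factor, and we take $b\ge2$ throughout. The transition matrix $B^0=(b^0_{ij})$ has entries $b^0_{ij}=\int h_{ij}(t)dt$.

\begin{assumption}\label{a1}
There is a constant $c_B<1$ with $\max_i\sum_jb^0_{ij}\le c_B$.
\end{assumption}

\subsection{Branching Structure}\label{sec:branch}

We use the classical representation of \citet{oakes}. The parent events, or generation $0$, form independent Poisson processes on $(0,T]$ with intensities $\mu^0_{g_i^0}$. An event of generation $r$ at node $j$ and time $s$ produces events of generation $r+1$ at each node $i$ according to a Poisson process with intensity $h_{ij}(\cdot-s)$. These offspring processes are conditionally independent. The superposition of all generations, restricted to $(0,T]$, is the process above.

Let $Z^r=(Z_1^r,\dots,Z_m^r)$ count the events of generation $r$, and put
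\[
N^r=Z^0+\dots+Z^r,\qquad N=\sum_{r\ge0}Z^r.
\]
A parent together with its descendants is called a family. Two facts are immediate from the construction. The collections of families whose parents lie in disjoint time intervals are mutually independent. Also, an event of $N^r$ occurs at most $rb$ time units after the parent of its family.

\subsection{Comparisons with Earlier Work}

One line of research develops concentration inequalities for Hawkes processes. \citet{roy} bound counts and extinction times, and couple the process with independent pieces. This method is used in multivariate models by \citet{hansen} and \citet{donnet}, while \citet{chen} construct a coupling by thinning. More recently, \citet{leblanc} obtained dimension-free exponential moments, \citet{linker} derived concentration bounds for network recovery from the branching structure, and \citet{davis} proved rates for likelihood and moment estimators in fixed dimension. Such tail estimates give more than consistency requires. Our proof needs no exponential moment of the process, no extinction time, no coupling and no exceptional event.

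A second line concerns empirical processes. Chaining over finer and finer grids is classical \citep{dudley}. Telescoping over approximations with a finite range of dependence is standard in the framework of \citet{wu}. \citet{richter} combine it with chaining, and theirs is the closest method that we know. Splitting a sum into independent residue classes goes back to \citet{hoeffding}, and Lemma~\ref{lem:max} combines this with the symmetrization proof of Nemirovski's inequality \citep{duembgen}. Our contribution is to let one index control both the generation and the grid. The only estimate then needed about the process is the moment recursion in Lemma~\ref{lem:gen}.

Finally, comparing fitted and true parameters unit by unit is familiar from grouped panel and network models \citep{bonhomme,liu,zhu}. Counting errors through nearest centers is a standard step in the analysis of clustering \citep{rohe,lei}. The model, its node-wise parametrization and the assumptions are due to \citet{fang}. Their proof, the only earlier one that we know, is in a supplement that we have not seen. Our direct comparisons with their work therefore concern its hypotheses and conclusions.

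\section{MODEL ESTIMATION}

\subsection{Approximation of the Background Intensities}

The background intensities have a known period $\omega$. They are fitted by $w^\top x(t)$ with $w\in\mathbb W\subset\mathbb R^{\nk}$, where $x(t)=\sqrt{\nk}\,(k_1(t),\dots,k_{\nk}(t))^\top$ and the basis functions $k_l$ are extended periodically from $[0,\omega)$. Let $w_g^*\in\mathbb W$ give the best uniform approximation to $\mu_g^0$.

\begin{assumption}\label{a2}
For all $l$, $\|k_l\|_\infty\le R$ and $\int_0^\omega|k_l(t)|dt\le R/\nk$. Also $k_lk_{l'}\equiv0$ when $|l-l'|>J$. For some $\nu>0$, $\max_g\|w_g^{*\top}x-\mu_g^0\|_\infty\le R\nk^{-\nu}$.
\end{assumption}

At most $J+1$ basis functions are nonzero at any time, and $\int_0^\omega k_l(t)^2dt\le R^2/\nk$. Hence, for $v\in\mathbb R^{\nk}$ and $T\ge\omega$,
\begin{equation}\label{spline}
\|v^\top x\|_\infty\lesssim\sqrt{\nk}\,\|v\|_\infty,\qquad \|v^\top x\|_T\lesssim\|v\|.
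\end{equation}
The second bound follows by integrating $(v^\top x)^2\le(J+1)\nk\sum_lv_l^2k_l^2$. We assume $T\ge\omega$ from now on.

\subsection{The Maximum Likelihood Estimator}

Let $\Theta$ be the parameter space of $\theta=(\beta,\eta,\gamma)$, and let $\Phi$ be that of each network effect. They contain the true values $\theta_g^0$ and $\phi^0_{gg'}$.

\begin{assumption}\label{a3}
$\Theta\subset[0,R]^3$ and $\Phi\subset[0,R]$. Every $w\in\mathbb W$ satisfies $\|w\|_\infty\le R/\sqrt{\nk}$ and $\inf_tw^\top x(t)\ge C_0$, where $C_0>0$.
\end{assumption}

The parameter of node $i$ is $\psi=(w,\theta,\varphi)$, where $w\in\mathbb W$, $\theta\in\Theta$, and $\varphi=d_i^{-1/2}(\phi_j)_{j\in\mN_i}$ with all $\phi_j\in\Phi$. Call the set of these vectors $\Omega_i$. Its squared Euclidean diameter is at most $4R^2+3R^2+R^2=8R^2$. For counting measures $\xi=(\xi_1,\dots,\xi_m)$, define
\[
\lambda_i(t|\psi,\xi)=w^\top x(t)+\beta\int_{s<t}f_b(t-s;\eta)\,d\xi_i(s)
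+\frac1{d_i}\sum_{j\in\mN_i}\phi_j\int_{s<t}f_b(t-s;\gamma)\,d\xi_j(s).
\]
The log-likelihood of node $i$ and its mean are
\[
\ell_i(\psi)=\frac1T\left\{\int_0^T\log\lambda_i(t|\psi,N)\,dN_i(t)-\int_0^T\lambda_i(t|\psi,N)\,dt\right\},
\qquad \ol\ell_i(\psi)=\E\ell_i(\psi).
\]

A model with $G$ groups consists of labels $g_i\in[G]$ and parameters $w_g\in\mathbb W$, $\theta_g\in\Theta$, $\phi_{gg'}\in\Phi$. It assigns to node $i$ the vector
\[
\psi_i=\big(w_{g_i},\ \theta_{g_i},\ d_i^{-1/2}(\phi_{g_ig_j})_{j\in\mN_i}\big)\in\Omega_i.
\]
The maximum likelihood estimator is any measurable maximizer of $m^{-1}\sum_i\ell_i(\psi_i)$ over labels and parameters. We mark its components with hats and denote the maximum by $\wh\ell_G$. In particular, $\wh\mu_g=\wh w_g^\top x$, and $\wh B$ is the fitted transition matrix. The vector assigned to node $i$ by the true labels and $(w_g^*,\theta_g^0,\phi_{gg'}^0)$ is denoted by $\psi_i^*$.

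\section{THEORETICAL PROPERTIES}

\subsection{Technical Assumptions}

\begin{assumption}\label{a4}
There are $\tau_m>0$ and a constant $C_1>0$ such that, for all $i$ and all $\psi\in\Omega_i$,
\[
\ol\ell_i(\psi_i^*)-\ol\ell_i(\psi)\ge\min\{\|\psi-\psi_i^*\|^2/\tau_m,\ C_1\}.
\]
\end{assumption}

\begin{assumption}\label{a5}
There is $c_0>0$ such that $\|w_g^*-w_{g'}^*\|+\|\theta_g^0-\theta_{g'}^0\|>c_0$ for distinct $g,g'\in[G_0]$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a4} are Assumptions 1--4 of \citet{fang}, with the spline error in the form recorded at the start of their Section~4. Assumption~\ref{a5} is their Assumption~6. They impose Assumption~\ref{a4} for large $T$, and our bounds apply at every $(m,T)$ for which it holds. We use neither their Assumption~5, on the smoothness of $\ol\ell_i$, nor, for estimation, their Assumption~7, on the proportions of nodes in and links between the groups.

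\subsection{Estimation Consistency When $G\ge G_0$}

Define
\[
D_i=\sup_{\psi\in\Omega_i}|\ell_i(\psi)-\ol\ell_i(\psi)|,\qquad
D=\frac1m\sum_{i=1}^mD_i,\qquad
\eps_{mT}=(\log b)^2\sqrt{\frac{b(\nk+\bar d)}T}.
\]
All of the probabilistic work is in the following bound.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a3}, if $T\ge b$, then for every $i$,
\[
\E D_i\lesssim(\log b)^2\sqrt{b(\nk+d_i)/T}.
\]
Consequently, $\E D\lesssim\eps_{mT}$.
\end{proposition}

See Appendix~B for the proof.

Let $\chi(g)$ be a most frequent true label in the fitted group $\{i:\wh g_i=g\}$. The membership error is $\rho_{mT}=m^{-1}\#\{i:g_i^0\ne\chi(\wh g_i)\}$.

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{a1}--\ref{a5} hold and $G\ge G_0$. With $\alpha_{mT}=\min\{1,(1+\tau_m)\eps_{mT}\}$,
\begin{enumerate}
\item[(a)] $\E\rho_{mT}\lesssim\alpha_{mT}$;
\item[(b)] $\E\big[m^{-1}\sum_i\|\wh\mu_{\wh g_i}-\mu^0_{g_i^0}\|_T\big]\lesssim\alpha_{mT}^{1/2}+\nk^{-\nu}$;
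\item[(c)] $\E\big[m^{-1}\sum_i\|\wh\theta_{\wh g_i}-\theta^0_{g_i^0}\|+m^{-1}\|\wh B-B^0\|_1\big]\lesssim\alpha_{mT}^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Theorem 2 of \citealp{fang}]\label{cor}
Under the same conditions, let
\[
e_{mT}=\sqrt{T^{-1}b(\nk+\bar d)\log(mT)\,[\log\max\{b,\nk,\log(mT)\}]^3}.
\]
Then, as $m,T\to\infty$,
\begin{enumerate}
\item[(a)] $\rho_{mT}=O_p(e_{mT}^{1/2}+\tau_me_{mT})$;
\item[(b)] $m^{-1}\sum_i\|\wh\mu_{\wh g_i}-\mu^0_{g_i^0}\|_T=O_p(e_{mT}^{1/6}+\tau_m^{1/2}e_{mT}^{1/4}+\nk^{-\nu})$;
\item[(c)] $m^{-1}\sum_i\|\wh\theta_{\wh g_i}-\theta^0_{g_i^0}\|+m^{-1}\|\wh B-B^0\|_1=O_p(e_{mT}^{1/6}+\tau_m^{1/2}e_{mT}^{1/4})$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~C.

The original statement also requires $\tau_mx_{mT}\to0$, where $x_{mT}$ is $e_{mT}$ with $\max_id_i$ in place of $\bar d$. This condition is not needed. Theorem~\ref{main} moreover holds in expectation, is uniform in $G$, and has no factor $\log m$. For bounded $\tau_m$, it raises the exponents $1/2$ and $1/6$ to $1$ and $1/2$.

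\subsection{Selection of the Number of Groups}

For a penalty $\lambda_{mT}>0$, let $\wh G$ maximize ${\rm LIC}(G)=\wh\ell_G-\lambda_{mT}G$ over $G\in[m]$.

\begin{theorem}\label{lic}
Suppose that Assumptions~\ref{a1}--\ref{a5} hold and that each true group has at least $c_\pi m$ nodes, for a constant $c_\pi>0$. If $(1+\tau_m)\lambda_{mT}\to0$ and $\eps_{mT}/\lambda_{mT}\to0$, then $P(\wh G=G_0)\to1$.
\end{theorem}

This is also proved in Appendix~C. It recovers Theorem~3 of \citet{fang}, where the penalty tends to zero subject to $\tau_m\lambda_{mT}\to0$ and $e_{mT}/\lambda_{mT}\to0$.

\section{DISCUSSION}

We have derived the consistency of the GNHP estimator from a fourth-moment recursion and one telescoping sum. The labels play no part in the probabilistic argument, because $\Omega_i$ contains every parameter that any labeling can assign to node $i$. This is why an over-specified $G$ costs nothing in the bounds.

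Assumption~\ref{a4} makes the spline approximation $\psi_i^*$ an exact maximizer of $\ol\ell_i$, which is restrictive when the true background is not a spline. If its right side is lowered by $\delta\ge0$, the same proof gives Theorem~\ref{main} with $\eps_{mT}+\delta$ in place of $\eps_{mT}$. We do not claim that the rates are optimal. Nor do we treat the separate results of \citet{fang} on exact recovery and asymptotic normality, which concern a refined estimator with $G=G_0$ and call for control of all nodes simultaneously.

\appendix
\section*{APPENDIX}

\section{TWO ELEMENTARY LEMMAS}

Put $c=\max\{c_B,1/2\}$ and $q=c^{1/4}\in(1/2,1)$.

\begin{lemma}\label{lem:gen}
Under Assumptions~\ref{a1}--\ref{a3}, $\|Z_i^r(I)\|_{L^4}\lesssim bq^r$ for all $i$, all $r\ge0$ and all intervals $I\subset\mathbb R$ of length $2b$.
\end{lemma}

\begin{proof}
Let $a_{r,s}=\sup_{i,I}\|Z_i^r(I)\|_{L^s}$ for $s\in\{1,4\}$. By Assumptions~\ref{a2}--\ref{a3} and \eqref{spline}, $\|\mu_g^0\|_\infty\lesssim1$, so $a_{0,s}\lesssim b$. For $r\ge1$, given the earlier generations, $Z_i^r(I)$ is Poisson with mean
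\[
\Lambda=\sum_j\int h_{ij}(u)\,Z_j^{r-1}(I-u)\,du.
\]
Minkowski's inequality and Assumption~\ref{a1} give $\|\Lambda\|_{L^s}\le c\,a_{r-1,s}$. Taking $s=1$ shows that $a_{r,1}\lesssim bc^r$. The conditional fourth moment of $Z_i^r(I)$ is
\[
\Lambda^4+6\Lambda^3+7\Lambda^2+\Lambda\le c^{-1}\Lambda^4+C\Lambda,
\]
with $C$ depending only on $c$. Hence $a_{r,4}^4\le c^3a_{r-1,4}^4+C'bc^r$. The numbers $y_r=c^{-r}a_{r,4}^4$ thus satisfy $y_r\le c^2y_{r-1}+C'b$ and $y_0\lesssim b^4$. Therefore $y_r\lesssim b^4$ for all $r$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^M$ with $\E\|X_k\|_\infty^2\le v^2$. Suppose that the vectors whose indices lie in any one residue class modulo $L$ are mutually independent. Then
\[
\E\Big\|\sum_{k=1}^n(X_k-\E X_k)\Big\|_\infty\le v\sqrt{8nL\log(2M)}.
\]
\end{lemma}

\begin{proof}
Fix a class $K$, and let $\zeta_k$ be independent uniform signs. Comparison with an independent copy of $(X_k)_{k\in K}$ gives
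\[
\E\Big\|\sum_{k\in K}(X_k-\E X_k)\Big\|_\infty\le2\,\E\Big\|\sum_{k\in K}\zeta_kX_k\Big\|_\infty.
\]
Condition on the $X_k$ and put $V^2=\sum_{k\in K}\|X_k\|_\infty^2$. By Jensen's inequality and $\cosh u\le e^{u^2/2}$,
\[
\E_\zeta\Big\|\sum_{k\in K}\zeta_kX_k\Big\|_\infty
\le\inf_{s>0}\frac1s\log\big(2Me^{s^2V^2/2}\big)=V\sqrt{2\log(2M)}.
\]
Now use $\E V\le v\sqrt{|K|}$ and sum over the classes, noting that $\sum_K\sqrt{|K|}\le\sqrt{nL}$.
\end{proof}

\section{PROOF OF PROPOSITION \ref{prop}}

Fix $i$, and put $p=\nk+3+d_i$ and $n=\lceil T/b\rceil\le2T/b$. In the coordinates $(\sqrt{\nk}\,w,\theta,(\phi_j)_{j\in\mN_i})$, the set $\Omega_i$ lies in the cube $[-R,R]^p$. Let $\delta(\psi,\psi')$ be the maximum-norm distance in these coordinates.

\medskip\noindent{\bf Step 1: one block of time.}
For $k\in[n]$, let $I_k=((k-1)b,kb]\cap(0,T]$ and
\[
Y_k(\psi,\xi)=\int_{I_k}\log\lambda_i(t|\psi,\xi)\,d\xi_i(t)-\int_{I_k}\lambda_i(t|\psi,\xi)\,dt.
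\]
Then $T\ell_i(\psi)=\sum_kY_k(\psi,N)$, and $Y_k$ depends on $\xi$ only through its restriction to $I_k'=((k-2)b,kb]$. Put
\[
|\xi|_k=\xi_i(I_k')+\frac1{d_i}\sum_{j\in\mN_i}\xi_j(I_k'),\qquad S_k=b+|N|_k\ge2.
\]
Let $\xi$ be obtained from $N$ by deleting some events, and let $t\in I_k$. From \eqref{kernel}, \eqref{spline}, Assumption~\ref{a3} and $\int f_b=1$, we have
\begin{gather*}
C_0\le\lambda_i(t|\psi,\xi)\lesssim S_k,\qquad \int_{I_k}\lambda_i(s|\psi,\xi)\,ds\lesssim S_k,\\
|\lambda_i(t|\psi,N)-\lambda_i(t|\psi',\xi)|\lesssim\delta(\psi,\psi')S_k+|N-\xi|_k.
\end{gather*}
It follows that
\begin{align}
|Y_k(\psi,\xi)|&\lesssim S_k\log S_k\le S_k\log b+S_k^2/b,\label{size}\\
|Y_k(\psi,N)-Y_k(\psi',\xi)|&\lesssim S_k\big\{\delta(\psi,\psi')S_k+|N-\xi|_k\big\}.\label{lip}
\end{align}
To see \eqref{lip}, note that each deleted event of node $i$ in $I_k$ contributes $|\log\lambda_i|\lesssim S_k$. The remaining terms compare the two intensities at no more than $S_k$ retained events, where the logarithm is $C_0^{-1}$-Lipschitz, and over an interval of length at most $S_k$. Taking $\xi=N$ in \eqref{lip} also gives continuity in $\psi$, so the suprema below are measurable.

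\medskip\noindent{\bf Step 2: keep $r$ generations and $r$ digits.}
Partition the cube into $2^{rp}$ cells of side $2R\,2^{-r}$. Choose a point of $\Omega_i$ in each cell that meets $\Omega_i$, and let $\pi_r\psi$ be the point chosen in the cell of $\psi$. Then $\delta(\psi,\pi_r\psi)\lesssim q^r$. Define
\[
Y_k^r(\psi)=Y_k(\pi_r\psi,N^r),\qquad Y_k^\infty(\psi)=Y_k(\psi,N).
\]
Summing Lemma~\ref{lem:gen} over generations gives $\|S_k\|_{L^4}\lesssim b$ and $\big\||N-N^r|_k\big\|_{L^4}\lesssim bq^r$. By \eqref{size}, \eqref{lip} and the Cauchy--Schwarz inequality,
\begin{equation}\label{env}
\Big\|\sup_\psi|Y_k^r(\psi)|\Big\|_{L^2}\lesssim b\log b,\qquad
\Big\|\sup_\psi|Y_k^\infty(\psi)-Y_k^r(\psi)|\Big\|_{L^2}\lesssim b^2q^r.
\end{equation}

\medskip\noindent{\bf Step 3: sum over $r$.}
For random functions $X=(X_1,\dots,X_n)$ on $\Omega_i$, define the seminorm
\[
\mathcal D(X)=\E\sup_\psi\Big|\sum_{k=1}^n\{X_k(\psi)-\E X_k(\psi)\}\Big|.
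\]
Thus $T\,\E D_i=\mathcal D(Y^\infty)$.

Let $r\ge1$. By Section~\ref{sec:branch}, both $Y_k^r$ and $Y_k^{r-1}$ are determined by the families whose parents lie in $((k-r-2)b,kb]$. These intervals are disjoint as $k$ runs through a residue class modulo $r+2$. Moreover, both functions depend on $\psi$ only through the pair $(\pi_r\psi,\pi_{r-1}\psi)$, which takes at most $4^{rp}$ values. Lemma~\ref{lem:max} therefore applies with $L=r+2$ and $M\le4^{rp}$. Together with \eqref{env}, it gives
\[
\mathcal D(Y^r)\lesssim r\sqrt{np}\;b\log b,\qquad
\mathcal D(Y^r-Y^{r-1})\lesssim r\sqrt{np}\;b^2q^r.
\]
Also, \eqref{env} gives $\mathcal D(Y^\infty-Y^r)\lesssim nb^2q^r$, which tends to $0$ as $r\to\infty$. Take $r_0=\lceil\log b/\log(1/q)\rceil$, so that $bq^{r_0}\le1$ and $1\le r_0\lesssim\log b$. Then
\begin{align*}
T\,\E D_i&\le\mathcal D(Y^{r_0})+\sum_{r>r_0}\mathcal D(Y^r-Y^{r-1})\\
&\lesssim\sqrt{np}\,\Big\{r_0b\log b+b\sum_{s\ge1}(r_0+s)q^s\Big\}
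\lesssim\sqrt{np}\;b(\log b)^2.
\end{align*}
Since $n\le2T/b$ and $p\le4(\nk+d_i)$, this is the stated bound on $\E D_i$. The bound on $\E D$ follows from the concavity of the square root. \qed

\section{PROOFS OF THE THEOREMS}

For the fit with any number $G\ge1$ of groups, put
\[
\Delta_G^2=\frac1m\sum_i\|\wh\psi_i-\psi_i^*\|^2,\qquad
\ell^*=\frac1m\sum_i\ell_i(\psi_i^*),\qquad
\kappa=\tau_m+\frac{8R^2}{C_1}.
\]
Both theorems follow from two deterministic inequalities.

First, since $\|\psi-\psi_i^*\|^2\le8R^2$ on $\Omega_i$, Assumption~\ref{a4} gives $\ol\ell_i(\psi_i^*)-\ol\ell_i(\psi)\ge\|\psi-\psi_i^*\|^2/\kappa$. Replacing $\ol\ell_i$ by $\ell_i$ costs at most $2D_i$. Taking $\psi=\wh\psi_i$ and averaging, we get
\begin{equation}\label{basic}
\wh\ell_G-\ell^*\le2D-\Delta_G^2/\kappa.
\end{equation}

Second, for $g\in[G]$, let $\sigma(g)$ be a true label $g'$ that minimizes $\|\wh w_g-w_{g'}^*\|+\|\wh\theta_g-\theta_{g'}^0\|$. By Assumption~\ref{a5} and the triangle inequality, this distance exceeds $c_0/2$ for every $g'\ne\sigma(g)$. Thus $g_i^0\ne\sigma(\wh g_i)$ implies $\|\wh\psi_i-\psi_i^*\|^2\ge c_0^2/8$, and
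\begin{equation}\label{count}
\frac1m\#\{i:g_i^0\ne\sigma(\wh g_i)\}\le\frac{8\Delta_G^2}{c_0^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
When $G\ge G_0$, the vectors $\psi_i^*$ come from an admissible model that leaves $G-G_0$ labels unused. Hence $\wh\ell_G\ge\ell^*$, and \eqref{basic} gives $\Delta_G^2\le\min\{8R^2,2\kappa D\}$. Therefore
\begin{equation}\label{mse}
\E\Delta_G^2\lesssim\alpha_{mT}.
\end{equation}
For $T\ge b$ this follows from Proposition~\ref{prop}, and for $T<b$ it holds because $\alpha_{mT}\ge(\log2)^2$.

(a) In each fitted group, the most frequent label $\chi(g)$ makes no more errors than $\sigma(g)$. So $\rho_{mT}\le8\Delta_G^2/c_0^2$ by \eqref{count}, and \eqref{mse} applies.

(b) By \eqref{spline} and Assumption~\ref{a2},
\[
\|\wh\mu_{\wh g_i}-\mu^0_{g_i^0}\|_T\lesssim\|\wh\psi_i-\psi_i^*\|+\nk^{-\nu}.
\]
Average over $i$, and use $m^{-1}\sum_i\|\wh\psi_i-\psi_i^*\|\le\Delta_G$ and $\E\Delta_G\lesssim\alpha_{mT}^{1/2}$.

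(c) We have $\|\wh\theta_{\wh g_i}-\theta^0_{g_i^0}\|\le\|\wh\psi_i-\psi_i^*\|$. By the Cauchy--Schwarz inequality,
\[
\sum_j|\wh b_{ij}-b_{ij}^0|
=|\wh\beta_{\wh g_i}-\beta^0_{g_i^0}|+\frac1{d_i}\sum_{j\in\mN_i}|\wh\phi_{\wh g_i\wh g_j}-\phi^0_{g_i^0g_j^0}|
\le2\|\wh\psi_i-\psi_i^*\|.
\]
Average as in (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $e=e_{mT}$, and let $mT\ge16$, so that $\log\log(mT)\ge1$. By Theorem~\ref{main} and Markov's inequality, it suffices to check that
\[
\alpha_{mT}\le e^{1/2}+\tau_me,\qquad \alpha_{mT}^{1/2}\le e^{1/6}+\tau_m^{1/2}e^{1/4}.
\]
If $e>1$, both hold because $\alpha_{mT}\le1$. If $e\le1$, then $b\le T$, so
\[
(\log b)^4\le\log(mT)\,[\log\max\{b,\nk,\log(mT)\}]^3.
\]
Thus $\eps_{mT}\le e$ and $\alpha_{mT}\le e+\tau_me$, which gives both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lic}]
Since $\eps_{mT}\to0$, eventually $T\ge b$. Proposition~\ref{prop} then shows that the event $\{2D<\lambda_{mT}\}$ has probability tending to one. On this event, \eqref{basic} and $\wh\ell_{G_0}\ge\ell^*$ give, for all $G$ at once,
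\[
{\rm LIC}(G)-{\rm LIC}(G_0)<(G_0+1-G)\lambda_{mT}-\Delta_G^2/\kappa.
\]
For $G>G_0$, the right side is at most zero. For $G<G_0$, the map $\sigma$ misses a true label, so \eqref{count} gives $\Delta_G^2\ge c_0^2c_\pi/8$. The right side is then at most $G_0\lambda_{mT}-c_0^2c_\pi/(8\kappa)$. This is eventually negative, because $G_0\le1/c_\pi$ and $\kappa\lambda_{mT}\to0$.
\end{proof}

\end{document}
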